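\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}

\title{Top Rank Generalization by an Elementary Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TopPush learns a linear ranking function by pushing positive instances above the highest-scoring negative one. Its main guarantee, due to Li, Jin and Zhou, says that a small training loss makes a new positive instance likely to outrank most negative instances. The existing analysis uses Talagrand's inequality, Rademacher complexity and a covering argument. We give a short proof whose only external ingredient is Hoeffding's inequality. It treats one fixed ranking function first, and then represents each small ball of ranking functions by a nearly worst member. The resulting bound is explicit and has rate $1/n$, in place of $1/\sqrt{n}$, in the number of negative instances. The proof also avoids an invalid step of the original one, and an example shows that the constants in the guarantee must depend on the dimension.
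\end{abstract}

\section{Introduction}

In bipartite ranking, one seeks a scoring function under which positive instances come ahead of negative ones. When only the head of the list is inspected, a natural goal is to place many positive instances above the first negative one~\cite{Rudin09,Agarwal11}. The TopPush algorithm of Li, Jin and Zhou~\cite{LJZ14} optimizes a convex surrogate of this goal in linear time. Its efficiency comes from a dual formulation and Nesterov's method. Its accuracy is the subject of the main theorem of that paper~\cite[Theorem~3]{LJZ14}, which bounds the probability that a positive instance is outranked by a $\delta$ fraction of the negative population.

This probability involves two nested thresholds and need not be continuous in the weight vector. Earlier work offers two ways of handling such a quantity. The first is to smooth the inner threshold. In~\cite{LJZ14}, the smoothed quantity is controlled by Talagrand's inequality, symmetrization and Rademacher contraction, after which a net deals with the outer threshold. Zhang et al.~\cite{Zhang18} adapt this analysis to a top-$k$ variant of TopPush. The second is to apply Vapnik--Chervonenkis (VC) theory~\cite{VC71} to thresholded scores, as has been done for Neyman--Pearson classification~\cite{SN05}, precision at the top~\cite{KNJ15} and partial AUC~\cite{NA17}. Both ways rest on uniform deviation theorems for infinite classes.

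In this paper, we show that no such theorem is needed. For a fixed weight vector, the guarantee follows from two coin-tossing estimates. To pass to all weight vectors, we cover them by small balls and pick in each ball, before seeing the data, a vector whose true error is nearly the largest. The true error then requires no continuity at all, and the training loss is handled by the inequality $[1+z]_+^2\ge 1+2z$.

The ingredients are classical. The estimate $(1-\delta)^n$ for a sample maximum goes back to the tolerance limits of Wilks~\cite{Wilks41}, and Tong, Feng and Li~\cite{TFL18} apply it to the scores of held-out instances. Combined with a union bound it is the argument behind Occam's razor~\cite{BEHW87}, and Luedtke and Ahmed~\cite{LA08} combine it with a grid and a margin for chance-constrained programs. A cover at scale $1/\sqrt{m}$, for $m$ positive instances, already appears in~\cite{LJZ14}. Our contribution is to show that, with the right representatives, these tools suffice for the whole theorem.

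Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:main} states the guarantee and compares it with the original. Section~\ref{sec:pf} contains all proofs, and Section~\ref{sec:con} closes with an open question.

\section{Bipartite Ranking: Top Negative vs Most Negatives}\label{sec:pre}

Instances lie in the Euclidean unit ball $\X$ of $\R^d$. The training set $S$ consists of $\x_1^+,\dots,\x_m^+\sim\cP^+$ and $\x_1^-,\dots,\x_n^-\sim\cP^-$, all independent. A vector $\w\in\R^d$ gives $\x$ the score $\w^\top\x$. On the training set, each positive instance is compared with the \emph{top} negative instance through
\[
z_i(\w)=\max_{1\le j\le n}\w^\top(\x_j^--\x_i^+)\ .
\]
With $\I$ the indicator function and $\ell(z)=[1+z]_+^2$ the truncated quadratic loss, the training error and its surrogate are
\[
\cL(\w,S)=\frac1m\sum_{i=1}^m\I\big(z_i(\w)\ge0\big)
\qquad\text{and}\qquad
\cL^\ell(\w,S)=\frac1m\sum_{i=1}^m\ell\big(z_i(\w)\big)\ .
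\]
For a regularization parameter $\lambda>0$, the TopPush solution is
\begin{equation}\label{eq:tp}
\w^*=\mathop{\arg\min}_{\w\in\R^d}\ \frac\lambda2\|\w\|^2+\cL^\ell(\w,S)\ .
\end{equation}
The objective is strongly convex, so $\w^*$ is unique. It equals $1$ at the origin, so $\|\w^*\|\le\sqrt{2/\lambda}$.

On the population, a positive instance is only asked to outrank \emph{most} negative instances. Following~\cite{LJZ14}, let
\[
h_b(\x,\w)=\Pr_{\x^-\sim\cP^-}\big(\w^\top\x\le\w^\top\x^-\big)
\qquad\text{and}\qquad
P_b(\w,\delta)=\Pr_{\x^+\sim\cP^+}\big(h_b(\x^+,\w)\ge\delta\big)\ .
\]
We call $\delta$ the \emph{level}. The error $P_b(\w,\delta)$ is non-increasing in $\delta$ and vanishes for $\delta>1$, so a bound at a smaller level is stronger.

The surrogate enters our argument only through the following comparison, proved in Section~\ref{sec:pf-loss}.

\begin{Prop}\label{prop:loss}
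For every $S$ and all $\bv,\w\in\R^d$, we have $\cL(\bv,S)\le\cL^\ell(\w,S)+4\|\bv-\w\|$.
\end{Prop}

\section{Theoretical Guarantee for TopPush}\label{sec:main}

We first state the bound, then examine its constants, and finally compare the proofs.

\subsection{Generalization Bound}

\begin{Thm}\label{thm:main}
Let $m,n\ge1$ and $\rho,t>0$, and put $s=t+d\log(1+18\rho\sqrt m)$. With probability at least $1-2e^{-t}$, every $\w$ with $\|\w\|\le\rho$ satisfies
\begin{equation}\label{eq:main}
P_b\Big(\w,\frac sn\Big)\le\cL^\ell(\w,S)+\sqrt{\frac{s}{2m}}+\frac1{\sqrt m}\ .
\end{equation}
\end{Thm}

Taking $\w=\w^*$ and relaxing the level gives the guarantee of Li, Jin and Zhou.

\begin{Cor}\label{cor:main}
Let $m\ge2$, $n\ge1$ and $t>0$, and put $C=d\big(1+\log_2(1+18\sqrt{2/\lambda})\big)$. With probability at least $1-2e^{-t}$,
\[
P_b(\w^*,\delta)\le\cL^\ell(\w^*,S)+\sqrt{\frac{t+C\log m}{2m}}+\frac1{\sqrt m}\ ,
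\qquad\text{where}\quad \delta=\sqrt{\frac{C\log m}{n}}+\frac tn\ .
\]
In particular, when $n\gg t$ (it suffices that $t\le\sqrt{n\log m}$),
\begin{equation}\label{eq:ljz}
P_b(\w^*,\delta)\le\cL^\ell(\w^*,S)+O\big(\sqrt{(t+\log m)/m}\big)
\qquad\text{with}\quad\delta=O\big(\sqrt{\log m/n}\big)\ ,
\end{equation}
where the constants depend only on $d$ and $\lambda$.
\end{Cor}

Inequality~\eqref{eq:ljz} is Theorem~3 of~\cite{LJZ14}, which assumes $m\ge12$. The proof there works at a level of order $\sqrt{(t+\log m)/n}$, and $t$ is suppressed in the statement. Corollary~\ref{cor:main} attains that order for every $t\le n$, and Theorem~\ref{thm:main} improves it to $(t+\log m)/n$.

\subsection{Influence of Dimension and Confidence}\label{sec:const}

The statement in~\cite{LJZ14} does not specify what its constants depend on. Its proof, carried out on the ball $\|\w\|\le\rho$, ends with the additive term
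\begin{equation}\label{eq:old}
\frac{G\rho}{\sqrt m}+\sqrt{\frac{2t+2d\log(9\rho)+d\log m}{m}}\ ,
\end{equation}
where $G=2(1+2\rho)$ is the Lipschitz constant of $\ell$ on $[-2\rho,2\rho]$. Thus $d$ and $\rho$ are treated as constants there too. For $\rho\ge1/2$, the additive term in~\eqref{eq:main} is smaller than~\eqref{eq:old}.

One difference remains: our level involves $d$, whereas the explicit level in the proof of~\cite{LJZ14} does not. The next proposition shows that this dependence is necessary, and so is our term $t/n$. It is not used in proving the guarantee.

\begin{Prop}\label{prop:lower}
Let $\lambda>0$, $m,n\ge1$ and $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] For $d=2n$, there are distributions for which, with probability one,
\[
P_b(\w^*,\delta)-\cL^\ell(\w^*,S)\ge 1/(\lambda n+1)\ .
\]
\item[(b)] For $d=1$, there are distributions for which, with probability at least $e^{-2\delta n}$,
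\[
P_b(\w^*,\delta)-\cL^\ell(\w^*,S)\ge 2/(\lambda+2)\ .
\]
\end{enumerate}
\end{Prop}

In (a), fix $a\ge0$, take $t=2$ and $m=n^K$ with an integer $K>2a+2$, and let $n\to\infty$. A level $O(\sqrt{\log m/n})$ whose constant is free of $d$ eventually falls below $1/2$, while an additive term $O(d^a\sqrt{\log m/m})$ is $o(1/n)$. Hence \eqref{eq:ljz} is false with a dimension-free level, even if its additive term is multiplied by any fixed power of $d$. In particular, the explicit bound at the end of the proof in~\cite{LJZ14} does not hold as written.

That proof has a gap in the last line of its Lemma~1, which bounds the number of indices with $z_i(\w)\ge-1$ by $m\cL^\ell(\w,S)$. An index with $z_i(\w)=-1/2$ contributes $1$ to the former and only $1/4$ to the latter. By Corollary~\ref{cor:main}, the theorem itself is nevertheless true.

By (b), once the additive term is below $2/(\lambda+2)$, a bound with confidence $1-2e^{-t}$ at a level $\delta\le1/2$ requires $\delta\ge(t-\log2)/(2n)$. In this regime, our condition $t\le\sqrt{n\log m}$ is therefore, up to a constant factor, the weakest reading of $n\gg t$ under which \eqref{eq:ljz} holds with constants free of $t$.

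\subsection{Comparison of Proofs}

Table~\ref{tbl:tools} lists the tools behind each approach. The middle row is the natural alternative, in which VC bounds for half-spaces are applied to each class separately, as in~\cite{SN05}. That route has the advantage of not depending on $\|\w\|$, but it is short only once the VC theorems are taken for granted. Their standard proofs themselves use Hoeffding's inequality and a union bound, after symmetrizing and counting the dichotomies induced by half-spaces. Our proof omits both of these preparatory steps.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{0.68\linewidth}}
\toprule
\textbf{Approach} & \textbf{Tools}\\
\midrule
Smoothing~\cite{LJZ14} & Talagrand--Bousquet inequality, symmetrization, Rademacher contraction, a smoothed population error, concentration on a net\\[2pt]
VC theory~\cite{VC71,SN05} & Symmetrization by a second sample, growth function of half-spaces, Hoeffding's inequality\\[2pt]
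This paper & Hoeffding's inequality, a cover of a Euclidean ball\\
\bottomrule
\end{tabular}
\caption{Tools used to bound $P_b$, apart from union bounds.}\label{tbl:tools}
\end{table}

\section{Proofs and Technical Details}\label{sec:pf}

The only result we quote is Hoeffding's inequality~\cite{Hoeffding63}: if $\hat p$ is the average of $m$ independent Bernoulli variables with mean $p$, then $\Pr(p-\hat p\ge u)\le e^{-2mu^2}$ for all $u>0$.

\subsection{Proof of Proposition~\ref{prop:loss}}\label{sec:pf-loss}

Suppose $z_i(\bv)\ge0$. Since $\|\x_j^--\x_i^+\|\le2$ for all $j$, we have $z_i(\w)\ge-2\|\bv-\w\|$, and so
\[
\ell(z_i(\w))\ge1+2z_i(\w)\ge1-4\|\bv-\w\|\ .
\]
As $\ell\ge0$, it follows that $\I(z_i(\bv)\ge0)\le\ell(z_i(\w))+4\|\bv-\w\|$ for every $i$. Average over $i$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with a single ranking function.

\begin{Lemma}\label{lem:fixed}
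Fix $\bv\in\R^d$ and $s>0$, and let $\delta=s/n$. With probability at least $1-2e^{-s}$,
\[
P_b(\bv,\delta)\le\cL(\bv,S)+\sqrt{s/(2m)}\ .
\]
\end{Lemma}

\begin{proof}
Let $A=\{i: h_b(\x_i^+,\bv)\ge\delta\}$. Each index belongs to $A$ independently with probability $P_b(\bv,\delta)$. By Hoeffding's inequality, except with probability $e^{-s}$,
\[
P_b(\bv,\delta)\le|A|/m+\sqrt{s/(2m)}\ .
\]
It remains to show that $|A|/m\le\cL(\bv,S)$, except with probability $e^{-s}$. Condition on the positive instances, which determine $A$. We may assume that $A$ is nonempty. Let $\x$ be a highest-scoring instance among the $\x_i^+$ with $i\in A$. Since $h_b(\x,\bv)\ge\delta$, the probability that all $n$ negative instances score strictly below $\x$ is at most $(1-\delta)^n\le e^{-s}$. Outside this event, $z_i(\bv)\ge0$ for every $i\in A$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
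Let $\delta=s/n$ and $\varepsilon=1/(9\sqrt m)$. Cover $\W=\{\w:\|\w\|\le\rho\}$ by closed balls $B_1,\dots,B_N$ of radius $\varepsilon$, where
\[
N\le(1+2\rho/\varepsilon)^d=e^{s-t}\ .
\]
(Take as centers a maximal subset of $\W$ with pairwise distances greater than $\varepsilon$. The balls of radius $\varepsilon/2$ around them are disjoint and lie in a ball of radius $\rho+\varepsilon/2$; now compare volumes.)

In each $B_r$, choose a nearly worst vector, that is, some $\bv_r\in B_r$ with
\[
P_b(\bv_r,\delta)\ge\sup_{\w\in B_r}P_b(\w,\delta)-\varepsilon\ .
\]
These vectors depend on $\cP^+$ and $\cP^-$ but not on $S$. Hence the conclusion of Lemma~\ref{lem:fixed} holds for all of them with probability at least $1-2Ne^{-s}\ge1-2e^{-t}$. On this event, for every $r$ and every $\w\in B_r$,
\[
P_b(\w,\delta)\ \le\ P_b(\bv_r,\delta)+\varepsilon
\ \le\ \cL(\bv_r,S)+\sqrt{\frac{s}{2m}}+\varepsilon
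\ \le\ \cL^\ell(\w,S)+\sqrt{\frac{s}{2m}}+9\varepsilon\ ,
\]
where the last step is Proposition~\ref{prop:loss} with $\|\bv_r-\w\|\le2\varepsilon$. This is~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

If $C\log m>n$, then $\delta>1$ and $P_b(\w^*,\delta)=0$. Otherwise, apply Theorem~\ref{thm:main} with $\rho=\sqrt{2/\lambda}\ge\|\w^*\|$. Since $m\ge2$,
\[
s\le t+d\log(1+18\rho)+\tfrac d2\log m\le t+C\log m\ .
\]
Because $u\le\sqrt u$ on $[0,1]$, this gives $s/n\le\delta$. Therefore $P_b(\w^*,\delta)\le P_b(\w^*,s/n)$, and \eqref{eq:main} yields the claim.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Let $\cP^-$ be uniform on the standard basis $\mathbf e_1,\dots,\mathbf e_d$, and let $\cP^+$ be the point mass at the centroid $\mathbf 1/d$. Let $J$ be the set of indices of the basis vectors that occur in $S$, and put $k=|J|\le n$.

Adding a multiple of $\mathbf 1$ to $\w$ shifts all scores equally and leaves the loss unchanged, so $\mathbf 1^\top\w^*=0$. By uniqueness, $\w^*$ is also invariant under the permutations of coordinates that preserve $J$. Thus, for some $\gamma\in\R$, its coordinates equal $-\gamma$ on $J$ and $\gamma k/(d-k)$ off $J$. On such vectors the objective in~\eqref{eq:tp} is
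\[
\frac{\lambda\kappa}{2}\gamma^2+[1-\gamma]_+^2\ ,\qquad\text{where}\quad\kappa=\frac{kd}{d-k}\le2n\ .
\]
Its minimizer is $\gamma=2/(\lambda\kappa+2)$, which lies in $[1/(\lambda n+1),1)$. Hence $\cL^\ell(\w^*,S)=(1-\gamma)^2\le1-\gamma$. The positive instance has score $0$, while the $d-k\ge d/2$ unseen negative instances have positive score. So $P_b(\w^*,\delta)=1$, which proves (a).

The example applies equally to the version of~\eqref{eq:tp} used in the proof of~\cite{LJZ14}, where the penalty is replaced by the constraint $\|\w\|\le\rho$. Centering and averaging over the permutations increase neither the norm nor the loss, so the vector above with $\gamma=\rho/\sqrt\kappa$ is a minimizer. Its gap is at least $\min(1,\rho/\sqrt{2n})$.

(b) Let $\cP^+$ be the point mass at $0$, and let $\cP^-$ give mass $\delta$ to $1$ and mass $1-\delta$ to $-1$. With probability $(1-\delta)^n\ge e^{-2\delta n}$, all negative training instances equal $-1$. The objective is then $\lambda w^2/2+[1-w]_+^2$, with minimizer $w^*=2/(\lambda+2)$. Hence $\cL^\ell(w^*,S)\le1-w^*$, while $h_b(0,w^*)=\delta$ gives $P_b(w^*,\delta)=1$.\qed

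\section{Conclusion and Future Work}\label{sec:con}

We have derived the generalization guarantee of TopPush from Hoeffding's inequality and a single cover of the weight vectors. Representing each ball by a nearly worst member removes the need to smooth the population error, and using the top negative instance directly improves the level to order $(t+\log m)/n$. Proposition~\ref{prop:lower} shows that a bound with a vanishing level and no dependence on the dimension must have an additive term that depends on $n$ as well as $m$. We leave open the best trade-off between the level and that term.

\end{document}
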